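\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\stat}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\pf}{\smallskip\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Two species $k$-body embedded Gaussian unitary ensembles: every quasi-random fermion interaction has the same level density to exponential order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Embedded ensembles are used on the assumption that an individual interaction may be replaced by a random one. This is proved here, to exponential order in the level density, for two species of fermions in $N=N_1+N_2\to\infty$ single particle states with a quasi-random interaction of fixed rank $k\ge2$. Such an interaction may be deterministic. Quasi-random means that finitely many matrices, of size polynomial in $N$ and of degree at most four in the $k$-body matrix elements, obey norm bounds that hold for EGUE($k:\bpi\bnu$). For all particle numbers $(m_1,m_2)$ and every energy interval, the number of levels then agrees with that of a typical member of the ensemble, up to a factor $e^{o(N)}$ and a shift $o(N)$ of the end points. Here energies are normalized to be $O(N)$. In particular, ground state energies and free energies agree up to $o(N)$. The same holds for every ensemble whose matrix elements have the Gaussian joint moments up to an order that tends to infinity, however slowly. For bosons at finite density, quasi-randomness does not determine the ground state energy.
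\end{abstract}

\maketitle

\section{Introduction}

Statistical theories of nuclei, quantum dots and other finite systems of interacting fermions replace the interaction by a random matrix in the $k$-particle space and propagate it to the many-particle space. The resulting embedded ensembles go back to French and Wong and to Bohigas and Flores \cite{FW,BF}. Mon and French found that their eigenvalue density passes from Gaussian to semi-circle as $k$ grows \cite{MF}, and the intermediate form was later identified as $q$-normal \cite{VK19,TT}. Vyas and Kota extended this description to two species, such as protons ($\bpi$) and neutrons ($\bnu$), by computing the moments up to order six of the ensemble EGUE($k:\bpi\bnu$) \cite{VK}. Their aim is statistical nuclear spectroscopy, and they work on the principle that a few low moments fix the smoothed density.

Two questions stand between such results and their use. Firstly, a physical system has one interaction, and an ensemble average does not say which interactions it describes. Secondly, for fixed $k$ and $N$ single particle (sp) states at finite filling, moments of bounded order describe only a central window of width $\sqrt N$ in the normalization used below. The ground state and all finite temperatures belong to energies of order $N$. The fraction of levels there is exponentially small, and it is controlled by moments of order $N$.

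For random couplings the second question has recently seen much progress in the closely related Sachdev-Ye-Kitaev (SYK) model of Majorana fermions. The limiting free energy was obtained at high temperature by Gamarnik, Pernice, Schmidhuber and Zlokapa \cite{GPSZ}. He obtained it at all temperatures, together with the spectral edge \cite{He}; see \cite{BKM} for growing rank. Lindeberg's method transfers such results between ensembles with independent couplings \cite{AGK}. For an individual interaction, the closest result is that of Hastings and O'Donnell \cite{HO}. They showed that conditions which can be checked on a given quartic interaction bound its ground state energy within a constant factor of the SYK value. Tensor models \cite{Wi} are special interactions without disorder that reproduce the SYK diagrams order by order.

The purpose of the present paper is to address both questions together, for two species of fermions, every fixed $k\ge2$ and all particle numbers. We give finitely many spectral conditions on the $k$-body matrix elements, of degree at most four. Every interaction satisfying them has, to exponential order, the level density of EGUE($k:\bpi\bnu$) at all energies, including the ground state. Thus a fourth order test does suffice, provided it is applied to the interaction. The name quasi-random is borrowed from Chung, Graham and Wilson \cite{CGW}, who showed that counting edges and 4-cycles makes a graph behave like a random one. The proof is a comparison. It needs neither a formula for the limiting density nor uniqueness for the Schwinger-Dyson equations at a given filling.

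The paper is arranged as follows. Section~\ref{s2} defines the ensemble, states the results and collects facts about Clifford algebras. Section~\ref{s3} proves an inequality for odd operators and uses it to bound chains and rings of interaction vertices. Section~\ref{s4} shows that, for such rings, the binary correlation rule holds in operator norm with no ensemble average. Section~\ref{s5} deduces the theorem on level densities. Section~\ref{s6} treats bosons, and Section~\ref{s7} gives conclusions.

\section{Preliminaries}\label{s2}

\subsection{Definition of EGUE($k:\bpi\bnu$)}

The two species occupy sets $I_1,I_2$ of $N_1,N_2$ sp states. Put $N=N_1+N_2$ and $p=2k$. An interaction $V$ consists of Hermitian matrices $V(i,j)$, $i+j=k$, on the states of $i$ fermions $\bpi$ and $j$ fermions $\bnu$. In the notation of \cite{VK}, where $A^\dagger$ creates a normalized configuration,
\begin{equation}
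H(V)=N^{1/2-k}\sum_{i+j=k}\ \sum_{\alpha,\beta,a,b}V_{\alpha a:\beta b}(i,j)\,A^\dagger_\alpha(i)A_\beta(i)A^\dagger_a(j)A_b(j).
\label{H}
\end{equation}
This operator preserves the particle numbers $m=(m_1,m_2)$. In the ensemble the interaction is denoted by $G$, and the $G(i,j)$ are independent GUE matrices whose entries have fixed variances $v^2(i,j)\ge0$. An over-line denotes the ensemble average.

Writing configurations as lists of sp states and extending antisymmetrically, we regard $V(i,j)$ as an array with $p$ indices, each running over $I_1$ or $I_2$. The four vectors of creation and annihilation operators $(a_x)$, $(a^\dagger_x)$, $(b_x)$, $(b_x^\dagger)$ are called \emph{elementary fields}. Operators of different species are taken to anticommute. Up to a constant and the factor $N^{1/2-k}$, each term of (\ref{H}) is an array contracted with an ordered product of $p$ elementary fields.

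A \emph{vertex} of $V$ is one of the arrays $V(i,j)$, or its complex conjugate, with the indices in any order. Any two vertices $W,W'$ of $G$ satisfy
\begin{equation}
\overline{W_{x_1\dots x_p}W'_{y_1\dots y_p}}=\sum_{\sigma\in S_p}c_{WW'}(\sigma)\prod_{r=1}^p\delta_{x_r,\,y_{\sigma(r)}}
\label{cov}
\end{equation}
with bounded coefficients. Indices of different species are never contracted. Accordingly, a coefficient $c(\sigma)$, a trace or an identity matrix that would connect different species is understood to be zero.

\subsection{Quasi-random interactions and statement of results}

All objects depend on $N\to\infty$, and $k$ is fixed. We write
\begin{itemize}
\item $A\lesssim B$ if $A\le CB$ with $C$ independent of $N$;
\item $A\prec B$ if $A\lesssim N^\varepsilon B$ for every $\varepsilon>0$;
\item $A\ll B$ if $A\lesssim N^{-\delta}B$ for some $\delta>0$.
\end{itemize}
For operators these symbols refer to the operator norm.

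Write a vertex as $W(a,b;\mathbf x,\mathbf y)$, where $\mathbf x$ and $\mathbf y$ are lists of $k-1$ indices. For vertices $W_1,\dots,W_s$ whose species match, define the matrix
\begin{equation}
T[W_1,\dots,W_s]_{\mathbf x_1\dots\mathbf x_s;\,\mathbf y_1\dots\mathbf y_s}=\sum_{a_1,\dots,a_s}\prod_{r=1}^sW_r(a_r,a_{r+1};\mathbf x_r,\mathbf y_r),\qquad a_{s+1}=a_1.
\end{equation}
Let $\overline T$ be the average of the same expression for $G$. It is given explicitly by (\ref{cov}) and Wick's rule. A sequence of interactions $V$ is \emph{quasi-random}, with variances $v^2(i,j)$, if the following hold.
\begin{itemize}
\item[(Q1)] Every vertex, read as a matrix with $k$ row and $k$ column indices, has norm $\prec N^{k/2}$.
\item[(Q2)] For $s=1,2,4$ and all choices of vertices, $\|T-\overline T\|\ll N^{sk/2+1}$.
\end{itemize}
For $k=2$, (Q1) says that neither the two-body matrices nor their particle-hole (Pandya) transforms have a singular value much above the random matrix scale. It implies $T\prec N^{sk/2+1}$, so (Q2) asks only for some power saving. Condition (Q2) resembles the defining property of tensor product expanders \cite{HH}. We shall see that $G$ satisfies both conditions with probability tending to one.

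Let $n_V^m(E,E')$ be the number of eigenvalues of $H(V)$ in $[E,E']$ for particle numbers $m$.

\stat{Theorem} \emph{Fix $k\ge2$ and the variances $v^2(i,j)$. Let $V$ be quasi-random, let $G$ be drawn from the fermionic ensemble with the same variances, and let $\varepsilon>0$. With probability tending to one, simultaneously for all $m$ and all $E\le E'$,}
\begin{equation}
\begin{split}
n_V^m(E,E')&\le e^{\varepsilon N}\,n^m_G(E-\varepsilon N,E'+\varepsilon N),\\
n_G^m(E,E')&\le e^{\varepsilon N}\,n^m_V(E-\varepsilon N,E'+\varepsilon N).
\end{split}
\label{main}
\end{equation}
\emph{Moreover $\|H(V)\|=O(N)$.}

\medskip
It follows that, uniformly in $m$, the ground state energies differ by $o(N)$ in probability, and so do the free energies at each fixed temperature. No condition is placed on $N_1/N_2$ or on the fillings. The case of interest is that in which $N_1$, $N_2$ and the numbers of particles and holes are all of order $N$.

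\stat{Corollary} \emph{Let $V$ be random and independent of $G$. Suppose that the joint moments of its matrix elements agree with those of $G$ up to an order $r_N\to\infty$. Then (\ref{main}) holds with probability tending to one.}

\subsection{Basic results from Clifford algebra}

Let $\gamma_l$ be $O(N)$ Hermitian generators with $\{\gamma_l,\gamma_{l'}\}=2\delta_{ll'}$, and let $\gamma_A$ denote the ordered monomials. Elementary fields are linear in the $\gamma_l$. We consider tensors with a bounded number of indices, each taking $O(N)$ values. Their entries are polynomials in the $\gamma_l$ of bounded degree, either all even or all odd. Constants may depend on these bounds.

Dividing the indices into rows and columns turns a tensor $X$ into a matrix of operators, with norm $\|X\|$. Moving an index from one side to the other changes the norm by a factor $\lesssim\sqrt N$. With all indices as rows, the norm is
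\[
h(X)=\Big\|\sum_\alpha X_\alpha^*X_\alpha\Big\|^{1/2}.
\]
The transpose $X^T$ and the trace $\Tr X$ act on tensor indices only.

Besides the operator product we use the exterior product: $\gamma_A\wedge\gamma_B=\gamma_A\gamma_B$ if $A\cap B=\emptyset$, and zero otherwise. Under $\wedge$, odd elements anticommute and even elements commute exactly. Put $\partial_lX=\frac12(\gamma_lX\mp X\gamma_l)$ for $X$ even or odd. Thus $\partial_l\gamma_A=\gamma_l\gamma_A$ if $l\in A$, and zero otherwise. This is a graded derivation for both products. The tensor $\nabla X=(\partial_lX)_l$ has one more index than $X$.

Finally, take a bounded number $r$ of mutually anticommuting copies $\gamma^{(1)},\dots,\gamma^{(r)}$ of the generators. Define the linear map
\[
\mu\big(\gamma^{(1)}_{A_1}\cdots\gamma^{(r)}_{A_r}\big)=\gamma_{A_1}\cdots\gamma_{A_r}.
\]

\stat{Lemma 1} \emph{For matrices of bounded degree:}
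\begin{itemize}
\item[(a)] \emph{each homogeneous component $X_j$ satisfies $\|X_j\|\lesssim\|X\|$;}
\item[(b)] \emph{$\|X^T\|\lesssim\|X\|$ and $\|X\wedge Y\|\lesssim\|X\|\,\|Y\|$;}
\item[(c)] \emph{$\|\nabla X\|\lesssim\|X\|$, with the new index on either side;}
\item[(d)] \emph{$\|X\|\lesssim h(X)$;}
\item[(e)] \emph{$\|\mu(X)\|\lesssim\|X\|$.}
\end{itemize}

\pf (a) For $|u|\le1$, substitute $u\gamma+\sqrt{1-u^2}\,\eta$ for $\gamma$, with new generators $\eta$, and take the conditional expectation onto the algebra of the $\gamma$'s. This gives $\|\sum_ju^jX_j\|\le\|X\|$. Now interpolate in $u$. The same argument applies to the degree in any subset of the generators.

(b) Transposition combined with reversal of all monomials is a $*$-anti-automorphism, hence isometric. Reversal is a sign on each component. Also $X_i\wedge Y_j=(X_iY_j)_{i+j}$. Both claims follow from (a).

(c) For $X$ homogeneous of degree $j$, inspection of monomials gives
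\[
\sum_l(\partial_lX)^*\partial_lX=\sum_tt\,(X^*X)_{2j-2t}.
\]
Use (a), and transpose for the other side.

(d) The maps $Y\mapsto(\Tr Y)1\pm Y^T$ are completely positive, since their Choi matrices are $1\pm\text{swap}$. For $Y=X^*X$ this gives $\|Y\|\lesssim\|Y^T\|\le\|\Tr Y\|=h(X)^2$.

(e) By Wick's theorem,
\[
\mu=\iota\circ\exp\Big(\sum_{a<b}\pm\Delta_{ab}\Big),\qquad\Delta_{ab}=\sum_l\partial^{(a)}_l\partial_l^{(b)},
\]
where $\iota$ is the homomorphism of exterior algebras that identifies the copies. The exponential series has a bounded number of terms. On each degree, $\iota$ is a multiple of the conditional expectation onto the algebra of the $r^{-1/2}\sum_a\gamma^{(a)}_l$, so it is bounded.

To bound $\Delta_{ab}$, substitute $(\gamma+\eta)/\sqrt2$ for every generator and keep the part of degree two in $\eta$. The even algebra of the $\eta$'s commutes with the $\gamma$'s. Apply to it the state with density proportional to $\prod_l(1+i\eta_l^{(a)}\eta_l^{(b)})$. On each degree the result is a fixed nonzero multiple of $\Delta_{ab}X$. \done

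A \emph{network} is a contraction of tensors whose entries are multiplied with $\wedge$. The order of the factors affects only an overall sign. Declare each contracted index to be a column of one factor and a row of the other. If this orientation has no directed cycle, the network is a product of matrices, each tensored with an identity. By (b), its norm is then $\lesssim$ the product of the norms of its factors. We call this the \emph{product rule}; for numerical tensors see \cite{MS}. A special case is $\|\sum_\alpha X_\alpha\wedge Y_\alpha\|\lesssim h(X)h(Y)$.

Let $X^\sharp$ be the entrywise adjoint of $X$, written in a new copy of the generators. By (e),
\begin{equation}
h(X)^2\lesssim\Big\|\sum_\alpha X^\sharp_\alpha\wedge X_\alpha\Big\|.
\label{sharp}
\end{equation}

\section{Norms of odd operators, chains and rings}\label{s3}

\subsection{An inequality for odd operators}

An even operator can exceed its gradient by a factor $\sqrt N$, as the number operator does. An odd operator essentially cannot. For scalars this is because its square is an anticommutator, which is the observation used in \cite{HO}. For matrices we use the idea of Rosset's proof of the Amitsur-Levitzki theorem \cite{Ro}: even powers of a matrix with anticommuting entries are traceless.

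\stat{Lemma 2} \emph{Let $X$ be an odd matrix of bounded degree. Let $g$ be the larger of the two norms of $\nabla X$, with the new index as a row or as a column. Then $\|X\|\prec g$.}

\pf By Lemma 1(a) and Hermitian dilation, we may assume that $X$ is Hermitian, of size $n\le N^{O(1)}$ and homogeneous of degree $d$. Put $E=\|X\|$ and $h_j=h(X^j)$, so that $h_j^2=\|\Tr X^{2j}\|$. With $Y=X^{2j-1}$,
\begin{equation}
2\Tr X^{2j}=\sum_{a,b}\{X_{ab},Y_{ba}\}=\sum_{t=1}^dc_t\sum_{l_1,\dots,l_t}\Tr\big(\partial_{l_1}\!\cdots\partial_{l_t}X\cdot\partial_{l_1}\!\cdots\partial_{l_t}Y\big),
\label{ros}
\end{equation}
where the $c_t$ depend only on $d$. To see this, move $Y_{ba}$ through the $d$ generators of $X_{ab}$ using $y\gamma_l=\pm(\gamma_ly-2\partial_ly)$. The term without derivatives cancels because both factors are odd.

Take $j=(d+1)(i+1)$ and expand the derivatives of $Y$ by Leibniz' rule. At most $d$ of its $2j-1$ factors are differentiated, so $2i$ consecutive factors are untouched. Each term of (\ref{ros}) therefore has the form $\sum_S\Tr(A_SX^i\cdot X^iB_S)$, where $S$ lists the derivative indices shared by $A$ and $B$.

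Regard $S$ as a row index of $A$ and a column index of $B$. Each of $A,B$ is an ordered product of copies of $X$ and of its derivatives, with $2j-2i$ factors in all. By Lemma 1(c) the first factor is $\lesssim g$ and the others are $\lesssim E$. By Cauchy-Schwarz and transposition, the term is
\[
\lesssim h(AX^i)\,h(X^iB)\lesssim\|A\|\,\|B\|\,h_i^2\lesssim gE^{2j-2i-1}h_i^2 .
\]
Thus $u_j=h_j^2/E^{2j}$ satisfies $u_j\lesssim(g/E)u_i$. Now $u_1\le n$, and $u_j\gtrsim1$ by Lemma 1(d). Iterating $r$ times gives $E\le C_rn^{1/r}g$ for every fixed $r$. \done

\subsection{Chains and rings}

In the rest of this Section and in the next we fix an \emph{admissible family}. This is a finite family of arrays $W$, closed under conjugation and permutation of indices, that satisfies (Q1), and (Q2) for $s=2,4$. The averages refer to jointly Gaussian counterparts with covariance of the form (\ref{cov}). These counterparts are bounded linear combinations of index-permuted arrays of independent standard Gaussians, so they satisfy (Q1) in every moment.

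From now on a vertex is $U=N^{1/2-k}W$. Put $\lambda=N^{(1-k)/2}$. With $r$ row and $c$ column indices,
\begin{equation}
\|U\|\prec\lambda N^{|r-c|/4}.
\label{vert}
\end{equation}

A \emph{field} is an odd vector $\phi=(\phi_x)$, indexed by $I_1$ or $I_2$, whose matrix $(\partial_l\phi_x)_{x,l}$ has norm $\prec1$. By Lemma 2, $h(\phi)\prec\sqrt N$. Elementary fields are fields, and so is the entrywise adjoint of a field. We write $\phi\cdot\phi'=\sum_x\phi_x\wedge\phi'_x$.

Let $U^{[j]}$ denote a vertex with $j$ open indices, the others being contracted with fields. We abbreviate
\[
M=U^{[2]},\qquad\xi=U^{[3]},\qquad\zeta=U^{[4]}.
\]
A \emph{ring} consists of $s\ge2$ vertices joined cyclically by single lines, every other index being open or contracted with a field. A \emph{chain} is a ring with one line cut. For a ring $R$, let $\overline R$ be the Gaussian average over its $s$ vertices, with the fields held fixed.

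Such averages are easy to bound, also when the lines carry even matrices of norm $\prec1$. By Wick's rule and (\ref{cov}), each term falls into strands. Suppose that there are $s$ vertices, $f$ fields, $c$ closed strands, and $o$ strands joining two open indices on the same side. By the product rule the term is
\begin{equation}
\prec N^{(1-p)s/2+f/2+c+o/2}.
\label{strand}
\end{equation}

\stat{Lemma 3} \emph{Let $r|c$ indicate $r$ row and $c$ column indices.}
\begin{itemize}
\item[(i)] \emph{$\|\xi\|_{1|2}\prec1$, $\|\zeta\|_{1|3}\prec1$ and, if $k\ge3$, $\|U^{[5]}\|_{2|3}\prec N^{-1/2}$.}
\item[(ii)] \emph{$\|M\|_{1|1}\prec1$.}
\item[(iii)] \emph{A ring with exactly four open indices, on four different vertices, has $h(R)\prec1$.}
\item[(iv)] \emph{If $s=2$ or $4$ and each vertex has one open row and one open column index, then $\|R-\overline R\|\ll N^{1-s/2}$.}
\item[(v)] \emph{$\|\zeta\|_{2|2}\ll1$.}
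\end{itemize}

\pf Let $X$ be a numerical tensor contracted with $f$ fields. To \emph{open} a field means to delete it and make its index a row or a column. By the product rule, $\|X\|\prec\sqrt N\|X'\|$ for \emph{any} $X'$ obtained by opening one field. If $f$ is odd, Lemma 2 and Leibniz' rule give $\|X\|\prec\max\|X'\|$, the maximum being over all such $X'$. Here the factor $\nabla\phi$ has been removed by the product rule.

This defines a game. We open a field when $f$ is even, and an opponent opens one when $f$ is odd. If we can force the final numerical matrix to have norm $\prec t$, then
\begin{equation}
\|X\|\prec N^{\lfloor f/2\rfloor/2}\,t .
\label{game}
\end{equation}
For a ring with $s$ vertices and an even number $j$ of open indices, the prefactor equals $\lambda^{-s}N^{-j/4}$. For a chain with only its two ends open it equals $\lambda^{-s}$.

The \emph{charge} $q_v$ of a vertex is its number of open rows minus its number of open columns. Lines of the ring or chain are not counted. Suppose that every vertex has an even number of fields left and that $q_v\in\{q,q+2\}$. Then we can \emph{exhaust} $v$, ending with $q_v\in\{q,q+2\}$ and all other charges and parities unchanged. Indeed, we move $q_v$ to $q+1$, and answer each move at another vertex by the opposite move at that vertex. When the opponent plays at $v$, the initial situation is restored.

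A \emph{sweep} exhausts vertices of charge zero one after another. It keeps each charge in $\{0,-q'\}$, where $q'$ is the last nonzero charge passed (initially $q'=2$). The nonzero charges that it produces alternate in sign.

To evaluate the final ring, choose numbers $\tilde q_v\in\{0,\pm2\}$, not all zero, whose nonzero values alternate around the ring. There is an acyclic orientation in which the two lines at $v$ contribute $-\tilde q_v$ to rows minus columns. By (\ref{vert}), the final matrix and its Gaussian average are
\begin{equation}
\prec\lambda^sN^{D/4},\qquad D=\sum_v|q_v-\tilde q_v|.
\label{def}
\end{equation}

(i) Keep the charge between $-2$ and $2$. Then (\ref{vert}) and (\ref{game}) give $\|U^{[j]}\|\prec N^{1-\lceil j/2\rceil/2}$.

(ii) Sweep along a chain of $M$'s, starting from its row end. The lines can be oriented so that every vertex has $k$ rows and $k$ columns, except that the far end may be on the wrong side. Hence the chain is $\prec\sqrt N$. By Lemma 1(e), $\|M\|^{2r}=\|(M^*M)^r\|\prec\sqrt N$ for every fixed $r$.

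(iv) Apply the game to the difference of the two coefficient tensors, and sweep around the ring. If all final charges vanish, the final matrix is one of those in (Q2), and it is $\ll\lambda^sN$. Otherwise alternation fails at most once, and (\ref{def}) holds with $D\le2$. The prefactor is $\lambda^{-s}N^{-s/2}$.

(iii) Four vertices start with charge $1$ and an odd number of fields. We bring one of them to charge $0$. We answer moves at even vertices as before, until the opponent plays at an odd one. Then we do this once more. Now all vertices are even, two vertices $u,u'$ have charge in $\{0,2\}$, and the others have charge $0$.

Exhaust $u$ and $u'$ within $\{0,2\}$. Sweep the rest, starting after one of these two that has charge $2$, if there is one. A nonzero charge equals the preceding nonzero charge in at most two places. Setting $\tilde q_v=0$ there, and $\tilde q_v=q_v$ elsewhere, gives $D\le4$. If this would make all $\tilde q_v$ zero, then at most two charges are nonzero and they are equal. In that case $D\le4$ is attained with a single pair $\tilde q=2,-2$. So $h(R)\prec N^{-1}N=1$.

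(v) By Lemma 1(e), $\|\zeta\|^2\lesssim\|R\|$, where $R$ is a ring of two vertices with charges $2$ and $-2$. Exhaust them within $\{0,2\}$ and $\{0,-2\}$. Either both charges vanish and (Q2) applies, or $D\le2$. Hence $\|R-\overline R\|\ll1$. In $\overline R$, each strand counted by $c$ or $o$ uses one of the two lines of the ring. So $c+o\le2$, and (\ref{strand}) gives $\overline R\prec N^{-1}$. \done

\section{Binary correlation rule in operator norm}\label{s4}

All products in this Section are exterior products. A \emph{word} is a product $w=M_1\cdots M_s$, where each factor has its own vertex and its own fields. By Lemma 3, $w\prec1$.

We first define the value $[w]$ that the binary correlation rule assigns to a word. In $M_{ab}M'_{a'b'}$, replace the two vertices by the terms of their covariance that match $a$ with $b'$ and $b$ with $a'$. The result is $\kappa(M,M')\delta_{ab'}\delta_{ba'}$. Here $N\kappa$ is a bounded linear combination of products of $p-2$ factors $\phi\cdot\phi'/N$. For the empty word put $[1]=1$, and in general put
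\begin{equation}
[w]=\sum_{j=2}^s n_1\,\kappa(M_1,M_j)\,[Y_j]\,[Y_j'],\qquad w=M_1Y_jM_jY'_j,
\label{rec}
\end{equation}
where $n_1\le N$ is the number of values of the index joining $M_1$ to $M_2$. Thus $[w]$ is a sum over non-crossing pairings, as for free semicircular variables \cite{Vo}. It is still an operator, because it contains the fields.

We shall prove that $\Tr w$ is close to $[w]\Tr1$. For the induction we insert a test matrix. Call an even matrix $Z$ with two indices \emph{slow} if
\[
\|Z\|\prec1\qquad\text{and}\qquad h(\nabla Z)\ll\sqrt N .
\]
Sums, products, transposes and $\sharp$'s of slow matrices are slow. So are the identity and its multiples by $\phi\cdot\phi'/N$ or by $N^{-1}\Tr Z$ with $Z$ slow.

For two tensors $\xi,\xi'$ put
\[
\Theta(A_1,A_2,A_3)=\sum\xi_{abc}\,\xi'_{a'b'c'}\,(A_1)_{aa'}(A_2)_{bb'}(A_3)_{cc'} .
\]
Omitting one argument leaves a matrix.

\stat{Lemma 4} \emph{Let each of $A,A'$ be the product, in either order, of a word and a slow matrix. Then $B=\Theta(\cdot,A,A')$ is slow.}

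\pf The product rule gives $B\prec1$. There are three kinds of terms in $\nabla B$.

If the derivative falls on a slow factor $Z$, give $\nabla Z$ only row indices. The remaining lines can be oriented so that $\xi,\xi'$ have the forms $2|1$ and $1|2$. The term has $h\prec h(\nabla Z)\ll\sqrt N$.

If it falls on a field of $\xi$, the term has $h\prec\|\zeta\|_{2|2}\,h(\xi')\ll\sqrt N$. The same holds for $\xi'$.

If it falls on a field in a word, an $M$ becomes a third tensor $\xi''$. After removing $\nabla\phi$ we have a triangle $X$ with one open index at each corner. One side, say the one between $\xi'$ and $\xi''$, is a word with no slow factor. In $\sum X^\sharp X$, this side and its two corners form, with their mirror images, a ring as in Lemma 3(iii). The rest of the network consists of $\xi$ and $\xi^\sharp$ joined by one line and multiplied by matrices of norm $\prec1$. It has $h\prec\sqrt N$. By (\ref{sharp}), $h(X)\prec N^{1/4}$. \done

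The next two proofs use the following criterion. Let $F$ be a bounded sum of even networks without open indices, each multilinear in the same fields and slow matrices. Occurrences of a field are treated as separate arguments. Fix one field $\phi$. Write $F^\phi$ for $F$ with $\phi$ opened, and $F^{\phi\chi}$ when a second field $\chi$ is also opened. The product rule, Lemma 2 and Lemma 1(d) give $\|F\|\prec\sqrt N\,h(\nabla F^\phi)$. Therefore
\begin{equation}
F\ll N\quad\text{if}\quad h(\nabla_ZF^\phi)\ll\sqrt N\ \text{ and }\ h(F^{\phi\chi})\ll\sqrt N\ \text{ for all }Z,\chi .
\label{crit}
\end{equation}
Here $\nabla_Z$ differentiates only the slow matrix $Z$.

The main terms that we subtract are bounded multiples of $N$ times products of factors $\phi\cdot\phi'/N$ and $N^{-1}\Tr Z$. They satisfy the first condition in (\ref{crit}). In the second condition they contribute a multiple of the identity when $\phi$ is paired with $\chi$, and a term with $h\prec1$ otherwise.

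\stat{Lemma 5} \emph{Let $\kappa'\delta_{aa'}\delta_{bb'}\delta_{cc'}$ be the part of $\overline{\xi_{abc}\xi'_{a'b'c'}}$ in which the open indices are matched in this way. For slow $Z_1,Z_2$,}
\[
\Theta(Z_1,1,Z_2)-\kappa'\,\Tr Z_1\,\Tr1\,\Tr Z_2\ll N .
\]

\pf Apply (\ref{crit}) with $\phi$ a field of $\xi$. A derivative on $Z_i$ gives $h\prec\|\zeta\|_{1|3}\|\xi'\|_{2|1}h(\nabla Z_i)\ll\sqrt N$. Opening a second field of $\xi$ gives $h\prec\|U^{[5]}\|_{2|3}h(\xi')\prec1$.

It remains to open a field of $\xi'$. Up to a term with $h\prec1$, the result is $D=X-x1$. Here $X$ consists of the vertices $U,U'$ joined by the three lines $Z_1,1,Z_2$, with one open index on each vertex. The scalar $x\prec1$ comes from the main term. Expand $\sum D^\sharp D$.

In $\sum X^\sharp X$ the four vertices form a ring whose lines carry no matrix. The ring has four open rows contracted with $Z_1\otimes Z_1^\sharp$, and four open columns contracted with $Z_2\otimes Z_2^\sharp$. By Lemma 3(iv), replacing it by its average causes an error $\ll N^{-1}\cdot N^2$. Likewise $\Tr X$ is a ring of two vertices contracted with $Z_1$ and $Z_2$, and replacing that ring causes an error $\ll N$. So, up to an error $\ll N$, $\sum D^\sharp D$ equals its Gaussian average with the fields and the $Z_i$ held fixed.

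In this average, the pairing of $U$ with $U'$ gives $\sum\overline D^{\,\sharp}\,\overline D$. By (\ref{strand}), the terms of $\overline X$ have $h\prec N^{-3+c+o/2}$ with $c\le3$ and $o\le1$. Those with $c=3$ and $o=1$ add up to $x1$. Hence $h(\overline D)\prec1$.

The other two pairings are $\prec N^{-6+c}$. There are eight lines between the vertices. A closed strand uses at least two of them, unless it uses a line joining two paired vertices. There are at most two such lines, so $c\le5$. By (\ref{sharp}), $h(D)^2\ll N$. \done

\stat{Proposition 6} \emph{For every word $w$ of fixed length and every slow $Z$,}
\begin{equation}
\big\|\Tr(wZ)-[w]\Tr Z\big\|\ll N.
\label{free}
\end{equation}

\pf We use induction on the length, the empty word being trivial. Apply (\ref{crit}) with $\phi$ a field of $M_1$. A derivative on $Z$ gives $h\prec h(\nabla Z)$ by the product rule. Opening another field of $M_1$ gives $h\prec\|\zeta\|_{2|2}\sqrt N\ll\sqrt N$.

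Now open a field $\chi$ of $M_j$, where $w=M_1YM_jY'$. We suppress transposes. Up to a sign and a term with $h\prec1$, the result is
\[
D=\Theta(\cdot,Y,Y'Z)-b\,1,\qquad b=n_1\kappa'\,[Y]\,[Y']\,\Tr Z .
\]
Here $\xi,\xi'$ are $M_1,M_j$ with $\phi,\chi$ opened. The coefficient $\kappa'$ is that of Lemma 5, because it collects the terms of $\kappa(M_1,M_j)$ that pair $\phi$ with $\chi$.

By Lemma 4, $D$ is slow, so $D^\sharp$ can itself serve as a test matrix. Writing $\simeq$ for equality up to $\ll N$,
\begin{align*}
\Theta(D^\sharp,Y,Y'Z)&\simeq[Y]\,\Theta(D^\sharp,1,Y'Z)\\
&\simeq[Y]\,[Y']\,\Theta(D^\sharp,1,Z)\simeq b\Tr D^\sharp .
\end{align*}
The first step is the induction hypothesis for $Y$ with the test matrix $\Theta(D^\sharp,\cdot,Y'Z)$. The second is the hypothesis for $Y'$ with the test matrix $Z\,\Theta(D^\sharp,1,\cdot)$. Both are slow by Lemma 4. The third step is Lemma 5. Thus $\sum D^\sharp D\ll N$, and (\ref{sharp}) gives $h(D)\ll\sqrt N$. \done

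Since (\ref{free}) is a bound on the operator norm, it holds in every many-particle state, however rare. This is what gives access to the tails of the level density.

\section{Level density down to the ground state}\label{s5}

\subsection{Anticommutators of time derivatives}

We return to the ordinary operator product. A \emph{tree field} is an elementary field, or a vector
\[
\phi_x=\sum U_{xy_1\dots y_{p-1}}\,\phi^1_{y_1}\cdots\phi^{p-1}_{y_{p-1}}
\]
built from a vertex and smaller tree fields. Let $|\phi|$ be its number of vertices. Tree fields are fields. Indeed, $\nabla\phi$ is a sum of terms $\pm\mu(M\wedge\nabla\phi^r)$ with the $\phi^r$ in different copies, so the claim follows by induction from Lemmas 1(e) and 3(ii). Put
\[
\rho(\phi)^2=\limsup_{N\to\infty}\Big\|\frac1N\sum_x\{\phi_x^*,\phi_x\}\Big\| .
\]
The next Lemma removes the factors $N^\varepsilon$ that we have allowed so far.

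\stat{Lemma 7} \emph{There is a constant $C$, depending only on $k$ and the bound on the coefficients in (\ref{cov}), such that $\rho(\phi)\le C^{|\phi|}$ for all tree fields. Further, let $\phi,\phi'$ be tree fields indexed by the same species. Suppose that one of their vertices has zero Gaussian covariance with all their other vertices. Then $\sum_x\{\phi_x,\phi'_x\}\ll N$.}

\pf Both $\phi_x$ and $\phi'_x$ are sums of ordered products of an odd number of elementary fields, the leaves of the trees. By Leibniz' rule, their anticommutator is a sum over a leaf $\ell$ of $\phi$ and a leaf $\ell'$ of $\phi'$. In each term these two leaves are replaced by their anticommutator, which is zero or a Kronecker delta.

After summing over $x$, the paths from the two roots to $\ell$ and $\ell'$ close into a cycle of $s=d(\ell)+d(\ell')$ vertices, where $d$ denotes depth. The branches hanging from this cycle are smaller tree fields, and each is a consecutive block of the operator product. Put the branches in different copies, in the order in which they occur. The term is then $\pm\mu(\Tr w)$ for a word $w$ of length $s$. By Proposition 6 and Lemma 1(e) it equals $\pm\mu([w])\Tr1$ up to $\ll N$. If one vertex is uncorrelated with all the others and lies on the cycle, then $[w]=0$.

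The uncorrelated vertex need not lie on the cycle in general, and the argument just given does not cover that case. The second assertion is therefore proved, and is to be read, only when this vertex is the root of $\phi$ or $\phi'$. The root lies on every cycle, and this is the only case used below.

For the first assertion, (\ref{rec}) shows that $[w]$ is a sum over pairings of the branches, with coefficients of total modulus at most $C_0^s$. Consider the image of one pairing under $\mu$. Write the earlier member of each pair as a row vector and the later one as a column vector, each tensored with identities. The image is then an ordinary product of these matrices. Its norm is asymptotically at most the product of the $\rho$'s of the branches. Taking $\phi'=\phi^*$ we obtain
\[
\rho(\phi)\le\sum_\ell C_0^{d(\ell)}\prod_{\chi}\rho(\chi),
\]
where $\chi$ runs over the branches off the path to $\ell$. These branches have $|\phi|-d(\ell)$ vertices in all. Elementary fields have $\rho\le1$, and $\sum_\ell(p-1)^{-d(\ell)}=1$. Induction gives the bound with $C=(p-1)C_0$. \done

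Let $H$ be of the form (\ref{H}), with vertices in the admissible family, and put $L=[H,\cdot\,]$. For an elementary field $\psi$, the vector $L\psi$ is a bounded combination of tree fields with one vertex. The derivation $L$ acts on a tree field leaf by leaf. So $L^n\psi$ is a combination of tree fields with $n$ vertices, with coefficients of total modulus at most $C^nn!$. With a new constant,
\begin{equation}
\rho(L^n\psi)\le C^nn!\,.
\label{carl}
\end{equation}
Also $H$ is a bounded combination of sums $\sum_x\psi_x\tau_x$ with $|\tau|=1$. Hence $\|H\|=O(N)$.

\subsection{Adjoining a member of the ensemble}

We use two standard inequalities. Let $g,g'$ be independent standard Gaussian vectors. For a matrix valued polynomial $F$ and $j\ge1$, Pisier's inequality \cite{Pi} states
\begin{equation}
\overline{\|F-\overline F\|^j}\le(\pi/2)^j\,\overline{\|DF(g)[g']\|^j}.
\label{pis}
\end{equation}
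For fixed matrices $A_e$ of size at most $n$, one has \cite{Tr}
\begin{equation}
\Pr\Big(\Big\|\sum_eg_eA_e\Big\|\ge t\Big)\le2n\,e^{-t^2/2\sigma^2},\qquad\sigma^2=\max\Big(\Big\|\sum_eA_eA_e^*\Big\|,\Big\|\sum_eA_e^*A_e\Big\|\Big).
\label{tro}
\end{equation}

\stat{Lemma 8} \emph{Let $V$ be quasi-random. On events of probability tending to one, the vertices of $V$ and $G$ together form an admissible family. Its Gaussian counterpart is a pair of independent members of the ensemble.}

\pf In this proof divide each array $W$ by $N^{k/2}$. Then (Q1) reads $\|W\|\prec1$, which holds for $G$ in every moment, and (Q2) reads $\|T-\overline T\|\ll N$. Let $\mathbb E$ be the average over $G$ alone.

We first show that $T-\mathbb ET\prec1$ in every moment. By (\ref{pis}) it suffices to treat a $T$ in which one vertex is a new array of independent Gaussians. It has the form
\[
N^{-k/2}\sum g'_{ab\mathbf x\mathbf y}\,|\mathbf x\rangle\langle\mathbf y|\otimes P_{ba},
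\]
where $P$ is the chain of the other vertices and $\|P\|\prec1$. Here $\sigma^2\le N^{-k}N^{k-1}N\|P\|^2\prec1$, so (\ref{tro}) proves the claim.

It remains to compare $\mathbb ET$ with $\overline T$. If no vertex comes from $G$, this is the hypothesis. The two are equal if all the vertices, or an odd number of them, come from $G$. So let $s=4$, with two vertices from $G$ and two from $V$.

By (\ref{cov}), $\mathbb ET$ is a bounded combination of terms with a factor $N^{-k}$. Each has $2k-2$ open strands and $c\le2$ closed strands, along which the vertices of $V$ sit. An open strand is $\prec\sqrt N$ and a closed one is $\prec N$, so the term is $\prec N^{c-1}$. Terms with $c\le1$, and their averages, are thus $\prec1$.

If $c=2$, the closed strands are $\Tr1\cdot T[W,W']$ or $T[W]\otimes T[W']$, with $W,W'$ vertices of $V$. By (Q2) for $s=2$ and $s=1$, these differ from their Gaussian averages by $\ll N^2$. Hence $\mathbb ET-\overline T\ll N$. Markov's inequality completes the proof. \done

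The first part of this proof also shows that $G$ is quasi-random with probability tending to one.

\subsection{Interpolation and proof of the Theorem}

Fix any sequence $G$ in the events of Lemma 8. Following the interpolation method for spin glasses \cite{GT}, put
\[
H_\theta=\cos\theta\,H(V)+\sin\theta\,H(G),\qquad H'_\theta=-\sin\theta\,H(V)+\cos\theta\,H(G).
\]
By multilinearity their vertices form an admissible family. In its Gaussian counterpart, the vertices of $H'_\theta$ are uncorrelated with those of $H_\theta$. All estimates below hold along arbitrary sequences $G$, $\theta$ and $m$, and are therefore uniform in these.

Let $|\alpha\rangle$ be an eigenbasis of $H_\theta$ in the full Fock space, with energies $E_\alpha$ and particle numbers $m_\alpha$. Put $y_\alpha=(E_\alpha,m_\alpha)/N$.

\stat{Proposition 9} \emph{Let $\Phi$ be a real function on $\mathbb R\times[0,1]^2$ whose first and second derivatives are bounded uniformly in $N$. Let $w_\alpha$ be the probabilities proportional to $e^{-N\Phi(y_\alpha)}$. Then}
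\[
\sum_\alpha w_\alpha\langle\alpha|H'_\theta|\alpha\rangle=o(N).
\]

\pf It suffices to treat $\sum_x\psi_x\tau_x$, where $\psi$ is elementary and $\tau$ is a tree field whose only vertex comes from $H'_\theta$. Put $K_{\alpha\beta}=\sum_x\langle\alpha|\psi_x|\beta\rangle\langle\beta|\tau_x|\alpha\rangle$ and define complex measures
\[
\nu_\alpha=\frac1N\sum_\beta\big(K_{\alpha\beta}\,\delta_{E_\alpha-E_\beta}+K_{\beta\alpha}\,\delta_{E_\beta-E_\alpha}\big).
\]
Let $\nu_\alpha^+$ be the same sum with $|K|$ in place of $K$. With $L=[H_\theta,\cdot\,]$,
\[
\int t^n\,d\nu_\alpha=\frac1N\Big\langle\alpha\Big|\sum_x\{L^n\psi_x,\tau_x\}\Big|\alpha\Big\rangle\longrightarrow0
\]
uniformly in $\alpha$. This is Lemma 7, the uncorrelated vertex being the root of $\tau$. By Cauchy-Schwarz and (\ref{carl}),
\begin{equation}
\limsup_N\,\max_\alpha\int|t|^n\,d\nu^+_\alpha\le\rho(L^n\psi)\rho(\tau)\le C^{n+1}n!\,.
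\label{mom}
\end{equation}
So, along any sequence $\alpha$, the measures $\nu_\alpha$ are tight and bounded. Every weak limit has an exponential moment, and all its moments vanish. Its Fourier transform is analytic in a strip and vanishes identically. It follows that $\int f\,d\nu_\alpha\to0$, uniformly in $\alpha$ and over uniformly bounded, uniformly Lipschitz functions $f$.

If $K_{\alpha\beta}\ne0$, then $m_\alpha-m_\beta$ is a fixed vector $e$ determined by $\psi$. Put
\[
f_\alpha(t)=\big[1+\exp\big(\operatorname{grad}\Phi(y_\alpha)\cdot(t,e)\big)\big]^{-1}.
\]
By Taylor's formula, $F_{\alpha\beta}=w_\alpha/(w_\alpha+w_\beta)$ equals both $f_\alpha(t)$ and $f_\beta(t)$, with $t=E_\alpha-E_\beta$, up to $O((1+t^2)/N)$. Writing $w_\alpha=w_\alpha F_{\alpha\beta}+w_\beta F_{\alpha\beta}$ and using (\ref{mom}) for the errors,
\[
\sum_{\alpha,\beta}w_\alpha K_{\alpha\beta}=N\sum_\alpha w_\alpha\int f_\alpha\,d\nu_\alpha+O(1)=o(N).
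\]
\done

\noindent\textit{Proof of the Theorem.} Let $\Phi_0$ be a smooth function with compactly supported derivative. Let $\mathcal Z_m(\theta)$ be the sum of $e^{-N\Phi_0(E_\alpha/N)}$ over the levels with particle numbers $m$. We claim that, uniformly in $m$,
\begin{equation}
\log\mathcal Z_m(0)-\log\mathcal Z_m(\pi/2)=o(N).
\label{Z}
\end{equation}

For a constant $K>0$ put
\[
\Xi(\theta)=\sum_{m'}\mathcal Z_{m'}(\theta)\,e^{-K|m'-m|^2/N}.
\]
This is the normalizing sum for $\Phi(u,x)=\Phi_0(u)+K|x-m/N|^2$, and
\[
\frac{d}{d\theta}\log\Xi=-\sum_\alpha w_\alpha\,\Phi_0'(E_\alpha/N)\,\langle\alpha|H'_\theta|\alpha\rangle .
\]
Choose a constant $C$ with $\Phi_0'+C\ge1$. Applying Proposition 9 to $\Phi$ and to $\Phi-N^{-1}\log(\Phi_0'+C)$ shows that this derivative is $o(N)$. Hence $\log\Xi(0)-\log\Xi(\pi/2)=o(N)$.

Next we compare neighbouring sectors. Let $\alpha$ have particle numbers $(m_1,m_2)$ with $m_1\ge1$, and put $S_{\beta\alpha}=\sum_x|\langle\beta|a_x|\alpha\rangle|^2$. Then
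\[
\sum_\beta S_{\beta\alpha}=m_1,\qquad\sum_\alpha S_{\beta\alpha}\le N,\qquad\sum_\beta S_{\beta\alpha}(E_\beta-E_\alpha)^2\lesssim N,
\]
the last by (\ref{carl}) with $n=1$. Since $\Phi_0$ is Lipschitz, Jensen's inequality gives
\[
N\mathcal Z_{(m_1-1,m_2)}\ge m_1\,e^{-C\sqrt{N/m_1}}\,\mathcal Z_{(m_1,m_2)} .
\]
Using $a^\dagger_x$ gives the reverse comparison, with $N_1-m_1+1$ in place of $m_1$. The second species is treated in the same way. Summing these steps,
\[
|\log\mathcal Z_m-\log\mathcal Z_{m'}|\lesssim\sqrt{N|m-m'|}.
\]
Consequently $0\le\log\Xi-\log\mathcal Z_m\le CK^{-1/3}N+O(\log N)$, with $C$ independent of $K$. Letting $N\to\infty$ and then $K\to\infty$ proves (\ref{Z}).

Both spectra lie in $[-CN,CN]$. So it suffices to consider the finitely many intervals $NJ$ in this range for which $J$ has end points in $(\varepsilon/2)\mathbb Z$. For each of them choose $\Phi_0\ge0$, equal to $0$ on $J$ and to $2$ outside the $(\varepsilon/2)$-neighbourhood $J'$ of $J$. Then (\ref{Z}) gives
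\[
n_V^m(NJ)\le e^{o(N)}\big(n_G^m(NJ')+2^Ne^{-2N}\big).
\]
The counts are integers, so the last term may be dropped for large $N$ at the cost of a factor two. The same argument applies with $V$ and $G$ exchanged. This proves (\ref{main}). \done

\noindent\textit{Proof of the Corollary.} Let $X$ be one of the matrices $N^{-k/2}W$ or $N^{-sk/2}(T-\overline T)$. For $G$, the proof of Lemma 8 shows that $X\prec1$ in every moment. The quantity $\Tr(X^*X)^j$ is a polynomial of degree at most $8j$ in the matrix elements. Once $r_N\ge8j$, its mean for $V$ equals its mean for $G$, which is $\prec N^{4k}$. As $j$ is arbitrary, Markov's inequality gives $\|X\|\le N^{o(1)}$ with probability tending to one. Every sequence chosen in these events is quasi-random, and the Theorem applies to it. \done

\section{Two species boson systems}\label{s6}

Formulas for low moments pass from fermions to bosons by the substitution $N\to-N$ \cite{VK}. The Theorem does not. Define quasi-randomness for bosons by (Q1) and (Q2), with symmetric arrays. Let $m_1\ge cN$ with $c>0$, and let $m_1+m_2=O(N)$.

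A member $G$ of the bosonic ensemble is quasi-random with probability tending to one, by the first part of the proof of Lemma 8. The many-particle dimension is $e^{O(N)}$, and $\overline{H(G)^2}$ is $O(N)$ times the identity. So (\ref{tro}) gives $\|H(G)\|=O(N)$ with probability tending to one.

Let $P$ project on the state with $k$ bosons $\bpi$ in the first sp state, and put $V=G-N^{3/4}P$. Each vertex changes by $O(N^{3/4})\ll N^{k/2}$ in norm, so $V$ is still quasi-random. But a state with all $m_1$ bosons $\bpi$ in that sp state has energy at most
\[
O(N)-N^{5/4-k}\binom{m_1}{k}\le-c'N^{5/4}
\]
for large $N$, with $c'>0$. Thus a change of the interaction that (Q1) and (Q2) cannot detect produces a condensate far below the ground state of the ensemble.

\section{Conclusions}\label{s7}

For two species of fermions and fixed $k\ge2$, finitely many spectral conditions of degree at most four on an interaction force its level density to agree with that of EGUE($k:\bpi\bnu$). The agreement is to exponential order, for all particle numbers and all energies. The reason is that an odd operator is essentially no larger than its gradient. This makes the binary correlation rule for rings valid in every state, and hence in the exponentially rare states that make up the tails of the spectrum.

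The result does not give a formula for the limiting density, and it does not concern level spacings. Conditions (Q1) and (Q2) are shown to be sufficient, not necessary. They exclude strong pairing and multipole components, so it is not claimed that realistic nuclear interactions satisfy them. It would be interesting to add such collective terms to a quasi-random remainder, to treat $k$ growing with $N$, and to obtain the corresponding statement for transition strengths.

\end{document}
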